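# Exact Evaluation Thresholds for the Minimization of Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine exactly how many function values a randomized algorithm needs to make progress on an ill-conditioned convex quadratic in $n$ variables. If the condition number may be much larger than $n^2$, then $n(n+1)/2+1$ values remove only a vanishing fraction of the expected optimality gap, while one further value removes essentially half of it. A relative error below $c/n$ requires all $(n+1)(n+2)/2$ values. This gives the exact answer to a question of Gear, studied by Yao in 1975. Both results follow from a dimension-free inequality for adaptive linear measurements of a matrix. The inequality also shows that testing positive definiteness, approximating the determinant and finding a preconditioner each take as many measurements as the matrix has free entries.

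## 1 Introduction

Suppose that a function

$$f(\mathbf x)=f^*+(\mathbf x-\mathbf x^*)^TH(\mathbf x-\mathbf x^*) \tag{1}$$

on $\mathbb R^n$, with $n\ge2$ and $H$ positive definite, is accessible only through its values. We start at the origin and measure the quality of a point by its relative error

$$\operatorname{err}_f(\mathbf x)=\frac{f(\mathbf x)-f^*}{f(\mathbf 0)-f^*}\,.$$

Throughout, $N=n(n+1)/2$ is the number of free entries of $H$.

Variable metric methods become independent of the conditioning of $H$ by learning this matrix. An example is the Randomized Hessian Approximation (RHA) scheme of Leventhal and Lewis [6], which is used in Variable Metric Random Pursuit [12]. Stich, Müller and Gärtner [11] computed its expected error exactly. They point out that it needs on the order of $N$ measurements, whereas the trace or the diagonal of a matrix can be estimated from far fewer [1, 2]. An optimizer only wants the $n$ coordinates of a good point, so one may hope that it can also do with partial knowledge of $H$.

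We show that not a single entry can be saved. For condition numbers $\kappa\gg n^2$, the best worst-case expected error behaves as follows.

| Number of function values | Expected relative error |
|---|---|
| at most $N+1$ | $1-o(1)$ |
| $N+2$ | at most $1/2$ |
| $N+n$ | $\Theta(1/n)$ |
| $N+n+1$ | $0$ |

The rest of this introduction fixes the model, gives the upper bounds and reviews earlier work. Section 2 contains the lower bounds, which are the main results. In Section 3 we apply the same method to Hessian approximation and to the estimation of matrix statistics. Appendices A and B contain the routine proofs.

### 1.1 First observations

An *algorithm with $m$ evaluations* queries $m$ points of $\mathbb R^n$, receives the exact function values, and returns a point $\hat{\mathbf x}$, which it need not have queried. The queries and the output are arbitrary Borel functions of a random seed and of the earlier answers.

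We write $\|\cdot\|$ for the Euclidean and the spectral norm, and $\kappa(H)=\|H\|\|H^{-1}\|$. Let $\mathcal F_\kappa$ be the class of all functions (1) with $\kappa(H)\le\kappa$, $0<\|\mathbf x^*\|\le1$ and $f^*\in\mathbb R$. We study

$$\varepsilon(m,\kappa)=\inf\ \sup_{f\in\mathcal F_\kappa}\mathbb E\left[\operatorname{err}_f(\hat{\mathbf x})\right],$$

where the infimum is over all algorithms with $m$ evaluations. This quantity is nonincreasing in $m$. It is at most $1$, since the algorithm may return the origin.

**Remark 1.1.** *For all $\kappa\ge1$ and all integers $1\le D\le n-1$ and $k\ge0$:*

$$\begin{aligned}
&\text{(i)} && \varepsilon(N+n+1,\kappa)=0\,,\\
&\text{(ii)} && \varepsilon(N+n+1-D,\kappa)\le \frac{D}{D+n-1}\,,\\
&\text{(iii)} && \varepsilon(2n(k+1),\kappa)\le 4e^{-4k/\sqrt\kappa}\,.
\end{aligned}$$

Part (i) is interpolation and part (iii) is the conjugate gradient method. For $D=n-1$, the algorithm in (ii) tosses a fair coin. It either minimizes $f$ on a hyperplane, or it learns $H$ and minimizes $f$ along the direction conjugate to that hyperplane. The two errors add up to one. The details are in Appendix A.

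### 1.2 Known lower bounds

Gear asked how many evaluations are necessary to find $\mathbf x^*$. Yao [15] proved that deterministic algorithms need $\Omega(n^2)$.

Randomized algorithms and approximate solutions were treated recently by Dorn et al. [4]. For $L$-smooth quadratics with $\|\mathbf x^*\|\le R$ and absolute error $\epsilon\le LR^2/32$, they obtain the lower bound

$$\frac n{4096}\min\left\{n,\ \sqrt\kappa,\ \sqrt{LR^2/\epsilon}\right\}. \tag{2}$$

Their proof restricts a Wishart density to the affine slices cut out by the measurements, and we share this starting point. Wishart matrices were used earlier by Braverman et al. [3] for gradient queries. For nonsmooth convex functions, Kerger [5] proved a near-quadratic lower bound. Matrix problems under linear measurements are studied in [8, 10].

### 1.3 Motivation

The bound (2) never exceeds $N/2048$. It therefore leaves room for a method that ignores almost all of the Hessian, and it does not say how long a method must run before it can guarantee any progress.

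Counting parameters does not settle these questions. A minimizer, once found, is certified by $2n$ function values. Moreover, elimination solves a general $n\times n$ linear system from about $n^2/2$ adaptive linear measurements (see Rabin [9]), so half of that matrix is never seen. We will show that positive definite matrices permit no saving of this kind.

## 2 Complexity of Quadratic Minimization

We fix $a=1/4$ and write $M\bullet W=\operatorname{Tr}[M^TW]$. For a symmetric $n\times n$ matrix

$$W=\begin{bmatrix}W_{11}&\mathbf w^T\\ \mathbf w&A\end{bmatrix}$$

with $A\succ0$, the Schur complement is

$$\sigma(W)=W_{11}-\mathbf w^TA^{-1}\mathbf w=\frac{\det W}{\det A}=\min\{\mathbf z^TW\mathbf z: z_1=1\}\,. \tag{3}$$

The last expression shows that $\sigma$ is concave. If $W\succ0$, then $\sigma(W)=1/(W^{-1})_{11}$.

The hard instances are defined as follows. Let $A$ be a random positive definite $(n-1)\times(n-1)$ matrix with density proportional to $(\det A)^{-1/2-a}e^{-\operatorname{Tr}[A]}$. This is a Wishart distribution with $n-\frac32$ degrees of freedom. Given $A$, let $\mathbf w\sim\mathcal N(0,A/2)$. For $s\ge0$ put

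$$X_s=\begin{bmatrix}s+\mathbf w^TA^{-1}\mathbf w&\mathbf w^T\\ \mathbf w&A\end{bmatrix}=X_0+s\,\mathbf e_1\mathbf e_1^T. \tag{4}$$

Then $X_0$ is positive semidefinite and singular, and $\sigma(X_s)=s$.

### 2.1 The main theorem

**Theorem 2.1.** *There are absolute constants $c,C>0$ such that for all $n\ge2$ and $\kappa\ge1$:*

$$\begin{aligned}
&\text{(i)} && \varepsilon(N+1,\kappa)\ge1-C\left(\frac{n^2}{\kappa}\right)^{1/11}, && \varepsilon(N+2,\kappa)\le\frac12\,,\\
&\text{(ii)} && \frac cn\le\varepsilon(N+n,\kappa)\le\frac1n\quad\text{if }\kappa\ge Cn^2, && \varepsilon(N+n+1,\kappa)=0\,.
\end{aligned}$$

Fix any target error strictly between $1/2$ and $1$. By (i), the number of evaluations needed to reach it in expectation is exactly $N+2$ once $\kappa/n^2$ exceeds a constant. The scale $n^2$ cannot be improved, because by Remark 1.1 (iii) fewer than $N$ values suffice when $\kappa/n^2$ is a small constant.

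The lower bounds rest on a statement about matrices. A *test with $m$ measurements* receives the numbers $M_1\bullet W,\dots,M_m\bullet W$ and then accepts or rejects. The symmetric matrices $M_i$ and the decision are Borel functions of a random seed and of the earlier answers.

**Theorem 2.2.** *Let $n\ge2$ and $\eta>0$. Consider a test with at most $N-1$ measurements, and let $\pi(s)$ be the probability that it accepts $X_s$. Then there is a number $\pi_\eta$ such that*

$$\pi_\eta\le\pi(s)\le\pi_\eta+2\eta^{1/4}\qquad\text{for almost all } s\in(0,\eta)\,.$$

With $N$ measurements one can compute $s$ exactly. With one measurement fewer, all small values of $s$ look alike, and the meaning of "small" does not depend on the dimension.

### 2.2 Estimates and simplifications

We need three auxiliary facts, which are proved in the appendices. The first describes the conditioning of the matrices (4).

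**Lemma 2.3.** *There is an absolute constant $C_0\ge1$ such that for $0<\delta<1$ the event*

$$\mathcal G=\left\{\|X_1\|\le C_0n/\delta\ \text{ and }\ \|X_1^{-1}\|\le C_0n/\delta^4\right\}$$

*has probability at least $1-\delta$. For $0<s\le1$ we have $sX_1\preceq X_s\preceq X_1$. In particular, $\kappa(X_s)\le C_0^2n^2/(\delta^5s)$ on $\mathcal G$.*

The second says that adaptive orthonormal coordinates preserve volume. Statements of this kind are standard in information-based complexity [13].

**Lemma 2.4.** *For $i=1,\dots,N$, let the symmetric matrix $M_i$ and the number $b_i$ be Borel functions of $y_1,\dots,y_{i-1}$. Suppose that $M_1,\dots,M_N$ are orthonormal for every $\mathbf y\in\mathbb R^N$. Then $\mathbf y\mapsto\sum_i(y_i-b_i)M_i$ is a Borel bijection from $\mathbb R^N$ onto the symmetric matrices, and it preserves Lebesgue measure.*

The third says that one evaluation is spent on the unknown constant term.

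**Lemma 2.5.** *Let $\mathcal A$ be an algorithm with $m\ge1$ evaluations, let $\mathcal B$ be a bounded set of quadratic polynomials without constant term, and let $\delta>0$. There are a randomized procedure $\mathcal A'$, which makes $m-1$ adaptive linear measurements of the coefficients of its input, and a random number $\beta$, independent of the seed of $\mathcal A$, with the following property. For every $q\in\mathcal B$, the outputs of $\mathcal A'$ on $q$ and of $\mathcal A$ on $q+\beta$ have total variation distance at most $\delta$.*

### 2.3 An inequality on lines

After $N-1$ independent measurements the unknown matrix is confined to a line. We now show that on every line the density of $\sigma$ at a level $s$ is at least a fixed weighted average of its density above $s$. For a finite measure $\mu$ on $(0,\infty)$, this average is

$$\bar\mu(s)=a\,s^a\int_{(s,\infty)}u^{-1-a}\,\mu(du)\,.$$

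**Lemma 2.6.** *Let $W(t)=W+tE$ be a line of symmetric matrices, $E\ne0$, with lower right block $A(t)$. On $J=\{t:W(t)\succ0\}$ define*

$$\sigma(t)=\sigma(W(t))\,,\qquad g(t)=(\det A(t))^{-1-a}e^{-\operatorname{Tr}[W(t)]}\,.$$

*Assume $\int_Jg<\infty$, and let $\mu$ be the image of the measure $g(t)\,dt$ under $\sigma$. Then $\mu(ds)\ge\bar\mu(s)\,ds$.*

*Proof.* We may assume that $J$ is nonempty. For $s\ge\sup_J\sigma$ we have $\bar\mu(s)=0$, so let $0<s<\sup_J\sigma$. The set

$$J_s=\{t\in J:\sigma(t)>s\}=\{t:W(t)-s\,\mathbf e_1\mathbf e_1^T\succ0\}$$

is a nonempty open interval. It has a finite endpoint, because the positive definite cone contains no line.

If the polynomial $\det A(t)$ vanished at a finite endpoint $t_0$, then $g$ would grow at least like $|t-t_0|^{-1-a}$ and would not be integrable. Hence $A(t_0)\succ0$ and $\sigma(t_0)=s$. By concavity, $\sigma'(t_0)\neq0$. A change of variables now shows that on $(0,\sup_J\sigma)$ the measure $\mu$ has density $\sum_{t\in\partial J_s}g(t)/|\sigma'(t)|$. We have to prove

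$$a\,s^a\int_{J_s}g(t)\,\sigma(t)^{-1-a}\,dt\ \le\ \sum_{t\in\partial J_s}\frac{g(t)}{|\sigma'(t)|}\,. \tag{5}$$

An affine change of $t$ multiplies both sides by the same factor. So it suffices to treat $J_s=(0,\infty)$ and $J_s=(0,1)$.

*Case $J_s=(0,\infty)$.* Here $E\succeq0$. The eigenvalues $\lambda_i$ of $W(0)^{-1}E$ are nonnegative, and

$$\sum_i\lambda_i=\frac{\sigma'(0)}s+(\log\det A)'(0)\ge\frac{\sigma'(0)}s\,.$$

Hence $\det W(t)\ge\det W(0)\,(1+t\sigma'(0)/s)$. Since $\operatorname{Tr}[W(t)]$ is increasing,

$$g(t)\sigma(t)^{-1-a}=e^{-\operatorname{Tr}[W(t)]}(\det W(t))^{-1-a}\le g(0)\,(s+t\sigma'(0))^{-1-a}.$$

Integration over $(0,\infty)$ gives (5).

*Case $J_s=(0,1)$.* The polynomial $\det(W(t)-s\,\mathbf e_1\mathbf e_1^T)$ has only real roots, because the matrix is positive definite at $t=1/2$. It vanishes at $0$ and $1$, so

$$(\sigma(t)-s)\det A(t)=t(1-t)\,Q(t)$$

for a polynomial $Q$ with only real roots. As $\sigma'(0)>0>\sigma'(1)$, the polynomial $Q$ is positive on $[0,1]$. Put

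$$k(t)=\frac{\det A(t)}{Q(t)}=\frac{t(1-t)}{\sigma(t)-s}\,,\qquad h(t)=g(t)k(t)^{1+a}=e^{-\operatorname{Tr}[W(t)]}Q(t)^{-1-a}.$$

Then $k(0)=1/\sigma'(0)$, $k(1)=1/|\sigma'(1)|$ and

$$g(t)\sigma(t)^{-1-a}=\frac{h(t)}{\big(sk(t)+t(1-t)\big)^{1+a}}\,.$$

On $[0,1]$ the polynomial $Q$ is a product of positive affine functions. So $h$ is log-convex, hence convex, and

$$h(t)\le(1-t)h(0)+t\,h(1)\,.$$

The concave function $\sigma$ lies below its tangents at $0$ and $1$. This means that

$$k(t)\ge(1-t)k(0)\qquad\text{and}\qquad k(t)\ge t\,k(1)\,.$$

We use the first of these bounds in the term with $h(0)$ and the second in the term with $h(1)$:

$$g(t)\sigma(t)^{-1-a}\le\frac{h(0)}{(1-t)^{a}\,(sk(0)+t)^{1+a}}+\frac{h(1)}{t^{a}\,(sk(1)+1-t)^{1+a}}\,. \tag{6}$$

For $r>0$, and because $a\le1/2$,

$$-\frac d{dt}\,\frac{(1-t)^{1-a}}{(r+t)^{a}}=\frac{(1-a)(r+t)+a(1-t)}{(1-t)^a(r+t)^{1+a}}\ge\frac a{(1-t)^a(r+t)^{1+a}}\,.$$

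Therefore $a\int_0^1(1-t)^{-a}(r+t)^{-1-a}dt\le r^{-a}$. We apply this to both terms of (6), after substituting $1-t$ for $t$ in the second. The left side of (5) is thus at most

$$h(0)k(0)^{-a}+h(1)k(1)^{-a}=g(0)k(0)+g(1)k(1)\,,$$

which is the right side of (5). □

The inequality of Lemma 2.6 is linear in $\mu$. It therefore survives averaging over lines, however the test has chosen them.

*Proof of Theorem 2.2.* Let $S$ be a standard exponential variable, independent of $X_0$. The conditional density of $\mathbf w$ is proportional to $(\det A)^{-1/2}e^{-\mathbf w^TA^{-1}\mathbf w}$. Hence $W=X_S$ has density proportional to

$$(\det A)^{-1-a}e^{-\operatorname{Tr}[W]} \tag{7}$$

on the positive definite cone, and $\sigma(W)=S$.

Fix the seed. We may assume that the test makes exactly $N-1$ orthonormal measurements. Indeed, we can orthonormalize each requested matrix against the earlier ones, and replace a redundant request by a new direction. The original answers can be computed from the new ones.

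Let $M_N$ complete the orthonormal basis, and apply Lemma 2.4 with $b_i=0$. It decomposes Lebesgue measure into the length measures on the lines

$$\Big\{\sum_{i<N}y_iM_i+tM_N:\ t\in\mathbb R\Big\},\qquad (y_1,\dots,y_{N-1})\in\mathbb R^{N-1}.$$

The decision of the test is constant on each line, and (7) is integrable on almost every line. We integrate Lemma 2.6 over the accepting lines and then over the seed. The measure

$$\mu(ds)=\Pr[\text{accept},\ S\in ds]=e^{-s}\pi(s)\,ds$$

therefore satisfies $e^{-s}\pi(s)\ge\bar\mu(s)$ for almost all $s$.

The function $\bar\mu$ is locally absolutely continuous, and almost everywhere

$$\bar\mu'(s)=\frac as\left(\bar\mu(s)-e^{-s}\pi(s)\right)\le0\,.$$

So $\pi(s)\ge\bar\mu(s)\ge\bar\mu(\eta)=:\pi_\eta$ for almost all $s<\eta$.

The same argument applies to rejection, that is, to $\nu(ds)=e^{-s}(1-\pi(s))\,ds$. It gives $1-\pi(s)\ge\bar\nu(\eta)$. Consequently,

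$$\pi(s)-\pi_\eta\le1-\bar\mu(\eta)-\bar\nu(\eta)=a\eta^a\int_\eta^\infty\frac{1-e^{-u}}{u^{1+a}}\,du\le a\eta^a\int_0^\infty\frac{\min\{u,1\}}{u^{1+a}}\,du=\frac{\eta^a}{1-a}\,.$$

The right side is less than $2\eta^{1/4}$. □

### 2.4 Proof of the main theorem

The upper bounds are contained in Remark 1.1, with $D=n-1$ and $D=1$. For the lower bounds we use Theorem 2.2 in two ways. In part (i), $X_s$ is the Hessian and $s$ determines the correct step length. In part (ii), $X_s$ holds all coefficients of the quadratic and $s$ is its minimum value.

*Proof of Theorem 2.1 (i).* Let $\delta=(C_0^2n^2/\kappa)^{1/11}$. Let $\mathcal A$ be an algorithm with $N+1$ evaluations and expected error at most $1-\rho$ on $\mathcal F_\kappa$, where $0\le\rho\le1$. We show that $\rho\le14\delta$. We may assume $\delta\le1/10$.

*Step 1: the instances.* For $s\in[\delta^6,\delta^4]$ and $\gamma\ne0$ consider

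$$q(\mathbf x)=\mathbf x^TX_s\mathbf x-2\gamma x_1\,. \tag{8}$$

The minimizer is $\mathbf x^*=\gamma X_s^{-1}\mathbf e_1$. It has $x^*_1=\gamma/s$, and $q(\mathbf 0)-q(\mathbf x^*)=\gamma^2/s$. By (3) we have $\mathbf z^TX_s\mathbf z\ge sz_1^2$ for all $\mathbf z$. Hence

$$\operatorname{err}_q(\hat{\mathbf x})\ge(1-u)^2,\qquad\text{where } u=s\hat x_1/\gamma\,. \tag{9}$$

We restrict to $|\gamma|\le\delta^{10}/(C_0n)$. By Lemma 2.3, on the event $\mathcal G$ the functions (8) belong to $\mathcal F_\kappa$ and form a bounded set. Let $\mathcal A'$ be the procedure of Lemma 2.5 for this set. It does not depend on $\gamma$, and it makes $N$ measurements of the form $M_i\bullet X_s+\gamma b_i$.

We run $\mathcal A'$ under two distributions. Under $\Pr_1^\gamma$ the parameter $s$ is uniform on $[\delta^6,2\delta^6]$, and under $\Pr_2^\gamma$ it is uniform on $[\delta^4/2,\delta^4]$. Define

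$$G(u)=\max\{2u-u^2,\,-1\}\in[-1,1]\,,\qquad \mathcal T=\{\hat x_1/\gamma\ge\delta^{-5}\}\,.$$

By (9), the algorithm $\mathcal A$ has $\mathbb E[G(u)]\ge\rho$ on every instance from $\mathcal G$. Passing to $\mathcal A'$ costs at most $2\delta$, and so does the complement of $\mathcal G$. Thus

$$\mathbb E_1^\gamma[G(u)]\ge\rho-4\delta\,. \tag{10}$$

If $s\ge\delta^4/2$, then $\mathcal T$ implies an error of at least $(\frac1{2\delta}-1)^2\ge1/\delta$. By Markov's inequality this has probability at most $\delta$ for $\mathcal A$ on every instance from $\mathcal G$. Thus

$$\Pr\nolimits_2^\gamma[\mathcal T]\le3\delta\,. \tag{11}$$

*Step 2: a run that learns the whole matrix does not learn the sign of $\gamma$.* Let $\mathcal I$ be the event that $M_1,\dots,M_N$ are linearly independent. We claim that

$$\limsup_{\gamma\to0}\left(\mathbb E_1^{\gamma}[G(u)\mathbf 1_{\mathcal I}]+\mathbb E_1^{-\gamma}[G(u)\mathbf 1_{\mathcal I}]\right)\le0\,. \tag{12}$$

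Fix the seed and follow $\mathcal A'$ as long as its matrices are independent. Orthonormalize them, and apply the same linear combinations to the numbers $b_i$ and to the answers. At the first dependent request, stop following $\mathcal A'$ and complete the orthonormal basis by measurements with $b_i=0$. The resulting answers $\mathbf y\in\mathbb R^N$ determine whether $\mathcal I$ occurs, and on $\mathcal I$ they determine $\hat{\mathbf x}$. Neither of these two rules involves $\gamma$.

Let $p$ be the density of $X_s$ under $\Pr_1^\gamma$. It does not depend on $\gamma$ and is continuous outside a null set. By Lemma 2.4, the vector $\mathbf y$ has density $p(W_\gamma(\mathbf y))$, where

$$W_\gamma(\mathbf y)=\sum_i(y_i-\gamma b_i)M_i\,.$$

For almost all $\mathbf y$ this density tends to $p(W_0(\mathbf y))$ as $\gamma\to0$. By Scheffé's lemma the convergence also holds in $L^1$.

Wherever $p(W_0(\mathbf y))>0$, we have $\sigma(W_\gamma(\mathbf y))/\sigma(W_0(\mathbf y))\to1$. Moreover, $\sup_u|G(\lambda u)-G(u)|\to0$ as $\lambda\to1$, because $G$ is continuous and constant outside a compact set. By dominated convergence,

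$$\mathbb E_1^{\pm\gamma}[G(u)\mathbf 1_{\mathcal I}]=\mathbb E_{\text{seed}}\int_{\mathcal I}G\!\left(\pm\frac{\sigma(W_0(\mathbf y))\,\hat x_1(\mathbf y)}{\gamma}\right)p(W_0(\mathbf y))\,d\mathbf y+o(1)\,.$$

Since $G(u)+G(-u)\le0$ for all $u$, the claim (12) follows. From now on we fix an admissible $\gamma\ne0$ with $\mathbb E_1^\gamma[G(u)\mathbf 1_{\mathcal I}]\le\delta$.

*Step 3: the other runs do not learn $s$.* For this fixed $\gamma$, consider the following test. It simulates $\mathcal A'$ and answers dependent requests from the earlier answers. It rejects if an $N$-th independent matrix is requested. Otherwise it accepts exactly when $\mathcal T$ occurs.

The test makes at most $N-1$ measurements and accepts on $\mathcal T\setminus\mathcal I$. Theorem 2.2 with $\eta=\delta^4$, together with (11), gives

$$\Pr\nolimits_1^\gamma[\mathcal T\setminus\mathcal I]\le\Pr\nolimits_2^\gamma[\mathcal T\setminus\mathcal I]+2\delta\le5\delta\,.$$

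Under $\Pr_1^\gamma$, outside $\mathcal T$ we have $u\le2\delta$ and hence $G(u)\le4\delta$. We split the expectation in (10) over $\mathcal I$, over $\mathcal T\setminus\mathcal I$ and over the remaining event. This gives $\rho-4\delta\le\delta+5\delta+4\delta$. □

*Proof of Theorem 2.1 (ii).* We use the matrices (4) in dimension $n+1$, so that $A$ is $n\times n$ and $X_s$ has $N+n+1$ free entries. Let

$$q(\mathbf x)=\mathbf x^TA\mathbf x+2\mathbf w^T\mathbf x\,,\qquad \Delta(\mathbf x)=q(\mathbf x)-\min q=\begin{bmatrix}1\\ \mathbf x\end{bmatrix}^TX_0\begin{bmatrix}1\\ \mathbf x\end{bmatrix}.$$

We claim that every randomized procedure that computes $\hat{\mathbf x}$ from $N+n-1$ adaptive linear measurements of $(\mathbf w,A)$ satisfies

$$\Pr[\Delta(\hat{\mathbf x})<\eta]\le2\eta^{1/4}\qquad\text{for all }\eta>0\,. \tag{13}$$

Run the procedure on $X_s$. Its answers do not depend on $s$. One further measurement, the quadratic form of $X_s$ at $(1,\hat{\mathbf x})$, yields $s+\Delta(\hat{\mathbf x})$. Fix $0<\eta'<\eta$ and accept if this number is less than $\eta'$.

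This test makes $N+n$ measurements, and it never accepts when $s>\eta'$. By Theorem 2.2 in dimension $n+1$, we get $\Pr[\Delta(\hat{\mathbf x})<\eta'-s]\le2\eta^{1/4}$ for almost all $s\in(0,\eta)$. Letting $s\to0$ and $\eta'\to\eta$ proves (13).

Now take $\delta=1/10$ and $R=C_0(n+1)/\delta^4$. The matrix $A$ is a principal submatrix of $X_1$, and $X_1^{-1}\mathbf e_1=(1,-A^{-1}\mathbf w)$. On $\mathcal G$ we therefore have

$$\kappa(A)\le C_0^2(n+1)^2/\delta^5,\qquad\|A^{-1}\mathbf w\|\le R\,,\qquad\Delta(\mathbf 0)\le C_0(n+1)/\delta\,.$$

So for $C$ large enough, almost surely on $\mathcal G$, the function $\mathbf x\mapsto q(R\mathbf x)$ belongs to $\mathcal F_\kappa$. These functions form a bounded set, and the rescaling does not affect relative errors.

Given an algorithm with $N+n$ evaluations, apply Lemma 2.5 and then (13) with $\eta=\delta^4$. With probability at least $1-4\delta$, the event $\mathcal G$ occurs and the relative error of the algorithm is at least $\delta^5/(C_0(n+1))$. Hence its expected error is at least $c/n$ on some member of $\mathcal F_\kappa$. □

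### 2.5 Bounds in probability

A large expected error could be caused by rare bad outputs. The next statement shows that success itself is rare.

**Corollary 2.7.**

*(i) Let $0<\delta\le1/10$ and $\kappa\ge C_0^2n^2/\delta^{11}$. For every algorithm with $N-1$ evaluations there is an $f\in\mathcal F_\kappa$ with $\Pr[\operatorname{err}_f(\hat{\mathbf x})\le1-\delta]\le4\delta$.*

*(ii) For every algorithm with fewer than $(n+1)(n+2)/2$ evaluations, and for Lebesgue almost every strictly convex quadratic, $\Pr[\hat{\mathbf x}=\mathbf x^*]=0$.*

Part (ii) answers Gear's question. It applies to every open set of quadratics, so also to those with condition number arbitrarily close to one.

*Proof.* For (i) we use the instances (8) with a fixed admissible $\gamma$. Lemma 2.5 gives a procedure with $N-2$ measurements. We measure $\hat{\mathbf x}^TX_s\hat{\mathbf x}$ in addition, and accept if it is less than $\delta^4\hat x_1^2/2$. Under $\Pr_2^\gamma$ this never happens. By Theorem 2.2, it has probability at most $2\delta$ under $\Pr_1^\gamma$.

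On the other hand, $\operatorname{err}_q(\hat{\mathbf x})\le1-\delta$ implies

$$\frac{\delta\gamma^2}s\le2\gamma\hat x_1-\hat{\mathbf x}^TX_s\hat{\mathbf x}\le\frac{\gamma^2\hat x_1^2}{\hat{\mathbf x}^TX_s\hat{\mathbf x}}\,,$$

which forces acceptance when $s\le2\delta^6$. Conditioned on $\mathcal G$, the original algorithm therefore succeeds with probability at most $2\delta/(1-\delta)+\delta\le4\delta$.

For (ii), fix the seed and let $\mathbf x_1$ be the first query. Write $f=q+\beta$ with $q(\mathbf 0)=0$. The change of variables $(q,\beta)\mapsto(q,f(\mathbf x_1))$ preserves Lebesgue measure. For a fixed value of $f(\mathbf x_1)$, the remaining answers amount to at most $N+n-1$ linear measurements of $q$.

The pair $(\mathbf w,A)$ in (13) has a positive density wherever $A\succ0$. Letting $\eta\to0$ in (13) thus shows that the output is exact only on a null set of $q$. Fubini's theorem, applied to $f(\mathbf x_1)$ and to the seed, completes the proof. □

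## 3 An Application

We return to the setting of [6, 11], in which an unknown matrix $H$ is probed by linear measurements. The trace and the diagonal of $H$ can be computed from $n$ of them. The following tasks are exactly as expensive as reading the whole matrix.

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that for $n\ge2$ each task below requires $N$ linear measurements, even for adaptive randomized algorithms that succeed with probability $2/3$ on every input.*

*(i) Decide whether a symmetric matrix $H$ is positive definite, given that $\|H\|\le1$ and $|\lambda_{\min}(H)|\ge c/n^2$.*

*(ii) For $H\succ0$, estimate one of $\det H$, $\lambda_{\min}(H)$, $\kappa(H)$ and $\operatorname{Tr}[H^{-1}]$ within a prescribed factor $K\ge1$, however large.*

*(iii) For $H\succ0$ with $\kappa(H)\le\kappa$, where $\kappa\ge Cn^2$, find $B\succ0$ with $\kappa(B^{-1/2}HB^{-1/2})\le c\sqrt\kappa/n$.*

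*Proof.* Let $\delta=1/40$ and $\eta=\delta^4$, and call $s\in[\eta/2,\eta]$ *large*. In each case we choose an interval of *small* values in $(0,\eta/2)$ such that, outside an event of probability $2\delta$, a correct answer reveals whether $s$ is large or small. An algorithm with $N-1$ measurements then yields a test whose acceptance probabilities on the two intervals differ by at least $1/3-4\delta>2\eta^{1/4}$. This contradicts Theorem 2.2.

(i) Put $\tau=\eta\delta^4/(4C_0n)$, and call $s\le\tau/2$ small. On $\mathcal G$ we have $\lambda_{\min}(X_s)\ge2\tau$ for large $s$. By (3), $\lambda_{\min}(X_s)\le s\le\tau/2$ for small $s$. We run the algorithm on $H=\frac{\delta}{C_0n}(X_s-\tau I_n)$, which satisfies the promise on $\mathcal G$.

(ii) Let $F(H)$ be $\det H$, $\lambda_{\min}(H)$, $1/\kappa(H)$ or $1/\operatorname{Tr}[H^{-1}]$. Then $F(X_s)$ is positive and continuous for $s>0$, and it tends to zero as $s\to0$. Choose $\tau>0$ such that, with probability at least $1-\delta$, we have $F(X_s)>K\tau$ for all large $s$. Then choose the small interval such that, with probability at least $1-\delta$, we have $F(X_s)<\tau/K$ on it. We compare the estimate with $\tau$.

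(iii) Put $s_0=C_0^2n^2/(\delta^5\kappa)$, and call $s\in[s_0,2s_0]$ small. For $C$ large enough, $2s_0<\eta/2$. On $\mathcal G$ we have $\kappa(X_s)\le\kappa$ for all small and all large $s$.

Consider $\psi(W)=W_{11}(W^{-1})_{11}$. Since $2\mathbf w^TA^{-1}\mathbf w$ has the $\chi^2_{n-1}$ distribution, there is an absolute constant $c_1>0$ such that, with probability at least $1-2\delta$, the event $\mathcal G$ occurs and

$$\frac{c_1n}s\le\psi(X_s)\le\frac{C_0n}{\delta s}\qquad\text{for all }0<s\le1\,.$$

The resulting ranges for small and for large $s$ are separated by a factor $c_2\kappa/n^2$, with an absolute constant $c_2>0$.

If $\lambda B\preceq H\preceq K\lambda B$ for some $\lambda>0$, then $\psi(B)$ is within a factor $K$ of $\psi(H)$. So $\psi(B)$ reveals the range whenever $K^2<c_2\kappa/n^2$. □

RHA reduces the expected squared Frobenius error by a factor $1-\frac2{n(n+2)}$ or better per measurement [6, 11]. Started from zero, it thus finds a metric with bounded relative condition number after $O(N\log(n\kappa))$ measurements, with constant probability. By part (iii), for $\kappa\gg n^2$ no choice of sampling directions and no update rule can bring this number below $N$.

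## 4 Discussion and Conclusions

We have found the exact number of function values at which progress independent of the condition number becomes possible, and the exact number needed for minimization. The long initial learning phase of derivative-free variable metric methods is therefore unavoidable in the worst case. The proofs use only that the measurements are linear, so they also cover directional derivatives and curvatures, with the evaluation for the constant term removed from the count.

The threshold $N+2$ consists of $N$ values for the Hessian, one for the constant term and one for the linear term. Only the last two depend on our conventions. If $f(\mathbf 0)$ and $\nabla f(\mathbf 0)$ are given to the algorithm for free, then Steps 1 and 3 in Section 2.4 still yield the lower bound of Theorem 2.1 (i) for $N-1$ evaluations.

Two quantitative questions remain open. We have not optimized the exponent $1/11$. Also, between $N+2$ and $N+n$ evaluations we only know that the optimal error lies between $c/n$ and the bound $D/(D+n-1)$ of Remark 1.1. We expect the upper bound to have the correct order.

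## A Miscellaneous

*Proof of Remark 1.1.* The values at $\mathbf 0$, $\pm\mathbf e_i$ and $\mathbf e_i+\mathbf e_j$ for $i<j$ determine $f$. This proves (i).

For (iii), central differences give an exact gradient from $2n$ values, and $k+1$ gradients suffice for $k$ conjugate gradient steps. The standard bound [14, Lecture 38] gives a relative error of at most $4\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^{2k}\le4e^{-4k/\sqrt\kappa}$.

For (ii) we mix two procedures. The first determines $f$ on the hyperplane $Z=\{x_n=0\}$ from $N$ values and returns the minimizer on $Z$. This point is the $H$-orthogonal projection of $\mathbf x^*$ onto $Z$. Call its relative error $\omega$. Then the projection carries the fraction $1-\omega$ of the squared $H$-norm of $\mathbf x^*$.

The second procedure has a large parameter $R$. Below, implied constants depend only on $n$ and $\kappa$. We evaluate $f$ at $\mathbf 0$ and at the $N$ points $R\mathbf z$ with $\mathbf z=\mathbf e_i$ or $\mathbf z=\mathbf e_i+\mathbf e_j$, $i<j$. Since

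$$\frac{f(R\mathbf z)-f(\mathbf 0)}{R^2}=\mathbf z^TH\mathbf z-\frac2R\,\mathbf z^TH\mathbf x^*,$$

polarization gives a symmetric matrix $\hat H$ with $\|\hat H-H\|=O(\|H\|\|\mathbf x^*\|/R)$. It is positive definite for large $R$.

Choose $\hat H$-orthogonal unit vectors $\mathbf u_1,\dots,\mathbf u_n$ whose first $n-1$ members span $Z$, and write $\mathbf x^*=\sum_i\xi_i\mathbf u_i$. One evaluation at $\mathbf u_i$ yields

$$\hat\xi_i=\frac{\mathbf u_i^T\hat H\mathbf u_i+f(\mathbf 0)-f(\mathbf u_i)}{2\,\mathbf u_i^T\hat H\mathbf u_i}=\xi_i+O(\|\mathbf x^*\|/R)\,.$$

We omit a uniformly random set of $D$ indices from $\{1,\dots,n-1\}$ and return the sum of $\hat\xi_i\mathbf u_i$ over the other $n-D$ indices. This takes $N+1+n-D$ evaluations. By orthogonality, the expected error is $\frac D{n-1}(1-\omega)+O(1/R)$.

We run the first procedure with probability $D/(D+n-1)$ and the second otherwise. The terms with $\omega$ cancel, and the expected error is $D/(D+n-1)+O(1/R)$, uniformly on $\mathcal F_\kappa$. It remains to let $R\to\infty$. □

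*Proof of Lemma 2.4.* The inverse map is given by the recursion $y_i=M_i\bullet W+b_i$. We prove that the measure is preserved in any Euclidean space, by induction on the dimension. The vector $M_1$ and the number $b_1$ are constant. For fixed $y_1$, the remaining coordinates define a map of the same type onto the hyperplane $(y_1-b_1)M_1+M_1^\perp$. This map preserves Lebesgue measure by the induction hypothesis. The claim follows from Fubini's theorem. □

*Proof of Lemma 2.5.* Let $\beta$ and $z$ be uniform on $[-B,B]$ and independent of the seed. The procedure $\mathcal A'$ simulates $\mathcal A$ and answers its query $\mathbf x_i$ by $z+q(\mathbf x_i)-q(\mathbf x_1)$. This needs $m-1$ linear measurements of $q$.

The simulation is a run of $\mathcal A$ on $q+z-q(\mathbf x_1)$. For a fixed seed, the laws of $z-q(\mathbf x_1)$ and $\beta$ have total variation distance $\min\{1,|q(\mathbf x_1)|/(2B)\}$. The distance between the outputs is therefore at most

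$$\mathbb E_{\text{seed}}\Big[\min\Big\{1,\ \sup_{q\in\mathcal B}|q(\mathbf x_1)|/(2B)\Big\}\Big].$$

This tends to zero as $B\to\infty$. □

## B Wishart Estimates

We use the Bartlett decomposition [7, Section 3.2]. Let $\nu>k-1$ be real, and let the positive definite $k\times k$ matrix $A$ have density proportional to $(\det A)^{(\nu-k-1)/2}e^{-\operatorname{Tr}[A]}$. Then $A=LL^T$ for a lower triangular matrix $L$ with positive diagonal and independent entries

$$L_{ij}\sim\mathcal N(0,1/2)\quad(i>j)\,,\qquad L_{ii}^2\sim\operatorname{Gamma}\left(\frac{\nu-i+1}2\right).$$

This follows for all such $\nu$ from the Jacobian $2^k\prod_iL_{ii}^{k+1-i}$ of the map $L\mapsto LL^T$.

*Proof of Lemma 2.3.* We have $k=n-1$ and $\nu=k-\frac12$. Write $\mathbf w=A^{1/2}\mathbf z/\sqrt2$, where $\mathbf z\sim\mathcal N(0,I_k)$ is independent of $A$.

We first bound $\|X_1\|$. Add an independent $\operatorname{Gamma}(1/4)$ variable to each $L_{ii}^2$. This gives the Bartlett factor $L'$ for $\nu=k$. Its singular values are distributed like those of a $k\times k$ matrix with independent $\mathcal N(0,1/2)$ entries, so $\mathbb E[\|L'\|^2]=O(k)$.

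The matrix $L'-L$ is diagonal with entries between $0$ and $L'_{ii}\le\|L'\|$. Hence $\|L\|\le2\|L'\|$ and $\mathbb E[\|A\|]=O(k)$. Since $X_1$ is positive definite,

$$\|X_1\|\le\|A\|+(X_1)_{11}=\|A\|+1+\|\mathbf z\|^2/2\,.$$

By Markov's inequality, $\|X_1\|=O(n/\delta)$ with probability at least $1-\delta/2$.

We now bound $\|X_1^{-1}\|$. The variable $1/(A^{-1})_{kk}=L_{kk}^2$ has the $\operatorname{Gamma}(1/4)$ distribution, so $\Pr[L_{kk}^2\le u]\le2u^{1/4}$. The law of $A$ is invariant under rotations. With Jensen's inequality we get

$$\Pr[\mathbf z^TA^{-1}\mathbf z\ge t]\le2\,\mathbb E\left[(\|\mathbf z\|^2/t)^{1/4}\right]\le2(k/t)^{1/4}.$$

Given $A$, the component of $\mathbf z$ along a top eigenvector of $A^{-1}$ has absolute value at least $1$ with probability greater than $1/4$. In that case $\mathbf z^TA^{-1}\mathbf z\ge\|A^{-1}\|$. It follows that

$$\Pr[\|A^{-1}\|\ge t]\le8(k/t)^{1/4}.$$

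Finally, block inversion gives $X_1^{-1}=\operatorname{diag}(0,A^{-1})+\mathbf v\mathbf v^T$ with $\mathbf v=(1,-A^{-1}\mathbf w)$. Thus

$$\|X_1^{-1}\|\le\|A^{-1}\|+1+\tfrac12\,\mathbf z^TA^{-1}\mathbf z\,,$$

which is $O(n/\delta^4)$ with probability at least $1-\delta/2$.

The remaining claims follow from $X_s=sX_1+(1-s)X_0$ and $0\preceq X_0\preceq X_1$. □
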